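# How Fast Can Initialization Alone Remove Client Drift in Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), several local steps on heterogeneous data pull the global model away from the optimum. The *FedInit* method of Sun, Shen and Tao counters this client drift by changing only the point at which each client starts. We determine how fast a method of this kind can converge. Local training is a fixed black box of $K\ge2$ gradient steps, and the server may choose every initialization from the whole history. The losses are strongly convex, with bounded derivatives of orders $2$ to $p+1$, where $p\ge2$. In every dimension $d\ge2$, and for every condition number at least $p$, the minimax error of deterministic methods after $T$ rounds is $T^{-2p}$ up to logarithms. Bounded third derivatives thus give the rate $T^{-4}$. No relaxation rule or server optimizer, even a randomized one, can guarantee linear convergence. Our matching algorithm works for all condition numbers and needs $\widetilde O(d^{5/2}\epsilon^{-1/(2p)})$ rounds to reach error $\epsilon$.

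## 1 Introduction

*FedAvg* [12] saves communication by letting clients take several gradient steps between aggregations. At a constant learning rate, its limit is generally not the minimizer of the global loss [2, 15]. *SCAFFOLD* [8] and *ProxSkip* [13] repair this by adding a correction to each local step. With exact gradients, they converge linearly on strongly convex problems.

Sun, Shen and Tao [19] proposed a lighter intervention. In *FedInit*, client $i$ starts round $t$ at
$$w^t+\beta\,(w^t-w_{i,K}^{t-1}),$$
where $w^t$ is the global model and $w_{i,K}^{t-1}$ is the client's previous result. The local optimizer is untouched. This is one rule among many, since the starting point could depend in any way on all the models returned so far. We ask about the best such rule: *what is the optimal convergence rate when only the initialization can be chosen?*

The difficulty is that the server observes the $K$-th iterate of a gradient step, while optimality is a condition on the steps themselves. We show that recovering a step from its iterate has the accuracy of one-dimensional numerical integration. With $T$ rounds, a gradient that has $p$ derivatives can be found to accuracy about $T^{-p}$, and in the worst case no better.

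Our contributions are the following.

- We construct an initialization method that reaches error $\epsilon$ in $\widetilde O(d^{5/2}\epsilon^{-1/(2p)})$ rounds. Neither exponent depends on the dimension or the condition number.
- We prove a matching lower bound of $\Omega(\epsilon^{-1/(2p)})$ rounds for all deterministic initialization methods. It holds already for two clients in the plane.
- We prove a lower bound of $\Omega(\epsilon^{-1/(2p+2)})$ rounds for randomized methods. Correcting the local step needs only $O(\log(1/\epsilon))$ rounds, so the two kinds of intervention are exponentially separated.

## 2 Related Work

**Client drift in FL.** Relaxed initialization is analyzed in [17, 19] for one rule, with learning rates that decrease with time or with the horizon. The bias of local training and its trade-off with speed are studied in [2, 15, 20]. The lower bounds in [4, 14] concern local SGD itself. Richardson–Romberg extrapolation reduces the bias by combining two learning rates [11]. The closest setting to ours is that of Charles and Rush [3], who treat local training as an iterated vector field and apply server optimizers to it. Their rates measure convergence to the minimizer of a surrogate loss. We measure the true loss, keep local training fixed, and optimize over all initialization rules.

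**Iterative roots and integration.** Solving $A^K=P$ for a map $A$ is the classical problem of iterative roots [7, 10]. Following orbits to a fixed point, in order to control maps that commute with a contraction, is an idea from the work of Sternberg [18] and Kopell [9]. Our charts use the Lyapunov–Perron method. They are finite-horizon versions of strong stable foliations [6] and of normal forms along their leaves [5]. Hiding bumps between query points is the standard lower-bound method for quadrature [1]. We combine these tools with the symmetry of the Hessian and the path independence of gradient integrals to obtain matching query bounds.

## 3 Methodology

### 3.1 Preliminaries

There are $C\ge2$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. The global loss is $f=\frac1C\sum_i f_i$, with minimizer $w^\star$. Fix a learning rate $\eta$ and a local interval $K$. One local step and one stage of local training are the maps
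$$A_i(w)=w-\eta\nabla f_i(w),\qquad P_i=A_i^K,$$
where powers of maps denote composition.

**Definition 1 (Initialization method).** In each round, the method chooses a point $w_{i,0}^t$ for every client and receives $w_{i,K}^t=P_i(w_{i,0}^t)$. After $T$ rounds it outputs $w^T$. Its choices may depend on all earlier replies and on the parameters in Section 4.2. It has no other access to the losses.

The definition covers the full-batch versions of *FedAvg*, of *FedInit* with any adaptive and client-dependent $\beta$, and of their combinations with server momentum or adaptive server optimizers [16].

### 3.2 Gradient Recovery by Personalized Initialization

Our method estimates $A_i(w)$ for each client and then takes a global gradient step. Fix a client and drop its index. The map $A$ is the gradient of a potential $\phi$, and it commutes with $P$. We use these two facts in three ways.

First, an approximation of $A(x)$ determines the Jacobian $DA(x)$ to the same accuracy, because $DA$ is symmetric. Integrating this Jacobian from the local minimizer in $m$ steps gives a coarse estimate with error $O(m^{1-p})$. This falls one order short of the optimum.

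Second, the directions near the local minimizer split into bands according to how fast $P$ contracts them. Along suitable surfaces, the coarse estimate can be corrected so that the error of the first stage remains only in faster directions. We integrate along paths orthogonal to those directions. That error then drops out to leading order, and we obtain values of $\phi$ to accuracy $O(m^{-p})$.

Third, differentiating these values numerically would lose accuracy, so we use them to test a guess $z$ for $A(y)$. The guess predicts the change of $\phi$ along $d$ paths leaving $y$. The $d$ prediction errors approximate the coordinates of $z-A(y)$, and subtracting them improves the guess.

> **Algorithm 1.** Start from $w=0$ and repeat $O(\log(1/\epsilon))$ times:
>
> 1. For each client in parallel:
>    - Apply $P$ a constant number $s$ of times, so that $y=P^s(w)$ is near the local minimizer.
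>    - Compute a coarse estimate $z$ of $A(y)$ (Lemma 2).
>    - Refine $z$ at most $O(\log m)$ times (Lemma 6).
>    - Return $\widehat A_i\approx P^{-s}(z)$.
> 2. Replace $w$ by the projection of $\frac1C\sum_i\widehat A_i$ onto a ball known to contain $w^\star$.

## 4 Theoretical Analysis

We first define the error to be bounded, then state the assumptions and the main theorems.

### 4.1 Minimax Optimization Error

As in [19], the optimization error is $\mathcal E_O=f(w^T)-f(w^\star)$. We study
$$\mathcal E^\star(T)=\inf_{\text{method}}\ \sup_{f_1,\dots,f_C}\ \mathcal E_O .$$
The infimum is over deterministic $T$-round initialization methods, and the supremum is over losses satisfying the assumptions below.

### 4.2 Assumptions

**Assumption 1.** For some $0<\mu\le L$, every loss satisfies $\mu I\preceq\nabla^2f_i\preceq LI$ on $\mathbb R^d$.

**Assumption 2.** For an integer $p\ge2$ and some $Q>0$, every $f_i$ is $C^{p+1}$, and its derivatives of orders $3,\dots,p+1$ have operator norm at most $Q$.

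**Assumption 3.** For some $r>0$, the minimizer of every $f_i$ has norm at most $r$.

**Assumption 4.** The local interval and learning rate satisfy $K\ge2$ and $0<\eta\le1/(KL)$.

**Discussions.** For $p=2$, Assumption 2 is the usual Lipschitz-Hessian condition for $C^3$ losses. Assumption 3 gives $\|w^\star\|\le Lr/\mu$, and no further similarity between clients is needed. Assumption 4 follows from the step-size conditions in [19]. Constants in $O(\cdot)$ may depend on $\mu,L,Q,r,p,\eta,K$ but not on $d$. The notation $\widetilde O$ also hides powers of logarithms of $d$ and of the inverse accuracy.

### 4.3 Main Theorems

#### 4.3.1 Upper Bound

**Theorem 1.** Under Assumptions 1–4, let $\|y\|\le Lr/\mu$ and $0<\delta<1/2$. A deterministic initialization method finds every $\nabla f_i(y)$ to accuracy $\delta$ in $\widetilde O(d^{5/2}\delta^{-1/p})$ rounds.

Sampling $P_i$ on a grid would give an exponent proportional to $d$. The exponent $1/p$ is possible because the method samples only near a small family of curves and their images under $P_i$. The proof is in Appendix A.1.2.

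**Theorem 2.** Under Assumptions 1–4, for $0<\epsilon<1/2$, Algorithm 1 achieves $\mathcal E_O\le\epsilon$ in
$$\widetilde O\big(d^{5/2}\epsilon^{-1/(2p)}\big)\ \text{rounds}.$$

The clients are probed independently. If the server can schedule only $N$ of them per round, the bound is multiplied by $\lceil C/N\rceil$. The proof is in Appendix A.1.3.

#### 4.3.2 Lower Bound

**Theorem 3.** Let $d\ge2$ and $L\ge p\mu$, and let Assumption 4 hold. There is $c>0$, depending only on $\mu,L,Q,r,p,\eta,K,C$, such that for every $T\ge1$:

1. every deterministic $T$-round initialization method has $\mathcal E_O\ge cT^{-2p}$ on some instance satisfying Assumptions 1–3;
2. every randomized one has $\mathbb E[\mathcal E_O]\ge cT^{-2p-2}$ on some such instance.

In the hard instance, one local step pushes the model sideways and a later step cancels the push before the model is returned. The push moves the global minimizer. We arrange for the cancellation to be exact on every trajectory that the method queries. The proof is in Appendix A.2.

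#### 4.3.3 Optimal Rate

Theorems 2 and 3 together answer our question.

**Theorem 4.** Under Assumptions 1–4, for fixed $C$, fixed $d\ge2$ and $L\ge p\mu$,
$$\mathcal E^\star(T)=\widetilde\Theta\big(T^{-2p}\big).$$

**Choice of $K$ and $\beta$.** When $K=1$, a reply reveals a gradient and convergence is linear. The polynomial rate appears at $K=2$, and its exponent is the same for every larger $K$. The lower bound applies to every schedule for $\beta$ and to every extension of *FedInit* with a longer memory.

## 5 Conclusion

With fixed local training and condition number at least $p$, the optimal rate for removing client drift through deterministic initialization is $T^{-2p}$ up to logarithms. A guarantee of linear convergence requires more access to the clients than their returned models.

**Limitations.** We assume exact local gradients and count only communication rounds. Algorithm 1 uses finite differences, its constants can be large, and we have not tested it experimentally. The factor $d^{5/2}$ is not claimed to be optimal. For randomized methods, the optimal exponent is only located between $2p$ and $2p+2$. We make no claim about generalization error.

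## A Proofs

### A.1 Proofs for the Upper Bound

Fix a client and drop its index from $A_i$ and $P_i$.

| Notation | Formula | Meaning |
|---|---|---|
| $\phi$ | $\nabla\phi=A$ | potential of one local step |
| $H,\ J$ | $DA,\ DP$ | Jacobians |
| $o$ | $A(o)=o$ | local minimizer |
| $a,\ b,\ q$ | $1-\eta L,\ 1-\eta\mu,\ b^K$ | contraction factors |

The matrix $H$ is symmetric with spectrum in $[a,b]$, and $J$ is a product of $K$ such matrices. Hence
$$\|J\|\le q,\qquad \|J^{-1}\|\le a^{-K},\qquad \|I-J\|\le\eta L(1+b+\dots+b^{K-1})<1 .$$
So $P$ has a Lipschitz inverse, and the iteration $x\leftarrow z+x-P(x)$ converges linearly to $P^{-1}(z)$.

**Normalization.** Since $A=P^{-s}\circ A\circ P^s$, it suffices to estimate $A$ within distance $\varrho/2$ of $o$, for a constant $\varrho>0$ of our choice. The reduction needs only a constant $s$, so it costs a constant factor in accuracy and logarithmically many rounds.

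Take $\varrho$ as the unit of length. This multiplies the derivatives of order $i$ of $A$ and $P$ by $\varrho^{i-1}$. We may therefore assume that the target $y$ satisfies $\|y-o\|\le1/2$, and that the derivatives of $A$ and $P$ of orders $2,\dots,p$ are bounded by a small constant $\alpha$. The constants in the error bounds below do not depend on $\alpha$, which is chosen last.

Fix an integer $m\ge4\sqrt d$ that also exceeds a sufficiently large constant. Let $\tau=m^{-p-2}$, and let $n=O(\log m)$ be the least integer with $q^{n/2}\le\tau$. Call a quantity *cheap* if, for each fixed $c$, it can be computed to accuracy $m^{-c}$ in $\widetilde O(d)$ rounds. The Jacobian $J(x)$ is cheap by finite differences, and $o$ is cheap by iterating $P$. Translate coordinates so that $\|o\|\le\tau$. After rescaling and translation, $A$ is still a gradient, and $\phi$ denotes its potential.

We have $J(o)=H(o)^K$. Estimate this matrix, symmetrize the estimate, clip its eigenvalues to $[a^K,q]$, and call the result $G$. Put $M=G^{1/K}$. By the binomial series, the $K$-th root is Lipschitz in operator norm on such matrices. Thus we can ensure $\|M-H(o)\|\le\alpha q^n$ in $\widetilde O(d)$ rounds. It follows that
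$$\|H(x)-M\|+\|J(x)-G\|=O(\alpha q^s)\quad\text{if }\|x-o\|=O(q^s)\text{ and }0\le s\le n.\tag{1}$$

#### A.1.1 Important Lemmas

**Lemma 1 (Jacobian from an approximate step).** Given $x$ with $\|x\|\le6$ and any $z$, one can compute in $\widetilde O(d)$ rounds a matrix $W(x,z)$ of norm at most one such that
$$\|W(x,z)-H(x)\|=O(\|z-A(x)\|+\tau).$$

*Proof.* Put $x_s=P^s(x)$, $z_s=P^s(z)$, $H_s=H(x_s)$, $J_s=J(x_s)$ and $e=\|z-A(x)\|$. Differentiating $P\circ A=A\circ P$ gives
$$J(A(x_s))H_s=H_{s+1}J_s.\tag{2}$$
Compute approximations $X_s$ of $J_s$ and $Z_s$ of $J(z_s)$ to accuracy $\tau/n$. Minimize
$$\sum_{s<n}\|Z_sW_s-W_{s+1}X_s\|$$
over symmetric matrices with $\|W_s\|\le1$ and $W_n=M$, and return $W_0$.

Let $R_s=J(A(x_s))W_s-W_{s+1}J_s$. Since $\|z_s-A(x_s)\|\le q^se$, the objective differs from $\sum_s\|R_s\|$ by $O(e+\tau)$ at every feasible point. By (1) and (2), the choice $W_s=H_s$ for $s<n$ has $\sum_s\|R_s\|=O(\tau)$. The minimizer therefore has $\sum_s\|R_s\|=O(e+\tau)$.

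Set $N_s=H_s^{-1/2}(W_s-H_s)H_s^{-1/2}$ and $V_s=H_{s+1}^{1/2}J_sH_s^{-1/2}$. By (2),
$$V_sN_sV_s^{-1}=N_{s+1}+H_{s+1}^{-1/2}R_sJ_s^{-1}H_{s+1}^{-1/2}.$$
As $N_s$ is symmetric, its norm equals its spectral radius, which is invariant under similarity. Hence $\|N_s\|\le\|N_{s+1}\|+a^{-K-1}\|R_s\|$. Sum over $s$ and use $\|N_n\|=O(\tau)$. ∎

An *arc* is a $C^p$ map $x:[0,1]\to\mathbb R^d$ with $\|x(t)\|\le5$ and $\|x^{(i)}(t)\|=O(m^{-i})$ for $1\le i\le p$. Let $\mathcal I$ denote polynomial interpolation at $p$ equally spaced nodes of $[0,1]$, including both endpoints. This operator is bounded from $C^0$ to $C^1$ and reproduces polynomials of degree less than $p$. By Taylor's theorem, each of $x$, $A\circ x$ and $(A\circ x)'$ is within $O(m^{-p})$ of its interpolant.

**Lemma 2 (Coarse tracking).** Consider $m$ consecutive arcs, with $x$ and $x'$ known to accuracy $O(\tau)$ at the nodes. An estimate of $A$ with error $O(m^{1-p})$ at the starting point can be extended, arc by arc, to an estimate $\bar z$ with error $O(m^{1-p})$ along the whole path. The cost is $\widetilde O(dm)$ rounds. In particular, for a constant $c_0\ge2$, this many rounds give $A(x)$ to accuracy $c_0m^{1-p}$ at any $x$ with $\|x\|\le5$.

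*Proof.* On one arc, let the starting estimate $\bar z(0)$ have error $e$. Begin with the constant function $\bar z(t)=\bar z(0)$, whose error is at most $e+O(1/m)$. Perform $p$ Picard sweeps
$$\bar z(t)\leftarrow\bar z(0)+\int_0^t\mathcal I\big[W(x,\bar z)\,x'\big].$$
By Lemma 1, a sweep turns a uniform error $E$ into at most $e+O(E/m+m^{-p})$. After $p$ sweeps the error is at most $(1+O(1/m))e+O(m^{-p})$. Iterating over $m$ arcs proves the first claim. For the second, follow the segment from $0$ to $x$, starting from the estimate $0$. Its error is $\|A(0)\|\le2\tau$. ∎

We now split the spectrum of $G$. Let $\theta_j=q^{(j+1)/2}$, and let $k\ge1$ be the least integer with $\theta_{k+1}<a^K$. This number does not depend on $d$. For $1\le j\le k$, let $\Pi_j$ be the spectral projector of $G$ for $(\theta_{j+1},\theta_j]$. Put
$$S_j=\Pi_1+\dots+\Pi_j,\qquad U_j=I-S_j,$$
with $\Pi_0=S_0=0$. Thus $U_j$ projects onto the directions that contract faster than band $j$, and $U_k=0$. All these projectors commute with $M$.

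**Lemma 3 (Charts).** For $1\le j\le k$ there are maps $\Psi_j(y,u)$, defined for $\|y\|\le2$ and for $u\in\operatorname{ran}U_{j-1}$ with $\|u\|\le10$, that have the following properties.

(a) Both $\Psi_j$ and $\partial_u\Psi_j$ are cheap, and $\Psi_j(y,0)=0$. The $u$-derivatives of $\Psi_j(y,u)-u$ of orders $1,\dots,p$ are $O(\alpha)$. The derivative $\partial_u\Psi_j$ is $O(\alpha)$-Lipschitz in $y$.

(b) If $\|y\|\le1$, $\|u\|\le3$ and $x=y+\Psi_j(y,u)$, then
$$A(x)=A(y)+\Psi_j(A(y),u^*)+O(\tau),\qquad u^*=M\Pi_ju+U_j\big(A(x)-A(y)\big).$$

(c) Put $\Psi_0(y,u)=u$. If $0\le j<k$, $u\in\operatorname{ran}U_j$ and $\|u\|\le2$, then $\Psi_j(y,u)=\Psi_{j+1}(y,u')$ for a cheap vector $u'=u+O(\alpha)$.

*Proof.* For a sequence $D=(D_0,\dots,D_n)$, let $\|D\|_j=\max_s\theta_j^{-s}\|D_s\|$. For $g=(g_0,\dots,g_{n-1})$, define
$$(\mathcal G_jg)_s=\sum_{l<s}G^{s-l-1}U_jg_l-\sum_{l=s}^{n-1}G^{s-l-1}S_jg_l .$$
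The term with index $l$ has norm at most $\theta_{j+1}^{s-l-1}\|g_l\|$. Since $q\theta_j=q^{1/2}\theta_{j+1}$, summing a geometric series gives
$$\|\mathcal G_jg\|_j\le\|\mathcal G_jg\|_{j+1}=O\Big(\max_l\,(q\theta_j)^{-l}\|g_l\|\Big).\tag{3}$$
Every solution of $D_{s+1}=GD_s+g_s$ satisfies
$$D_s=G^sU_jD_0+G^{s-n}S_jD_n+(\mathcal G_jg)_s .\tag{4}$$
To see this, solve forward for $U_jD$ and backward for $S_jD$.

Put $y_l=P^l(y)$ and define
$$g_l(D)=P(y_l+D_l)-P(y_l)-GD_l,\qquad \mathcal N_y(D)=\mathcal G_j\,g(D).$$
On the ball $\|D\|_j\le20$ we have $\|y_l+D_l-o\|=O(q^l)$, because $\theta_j\le q$. Evaluate the derivatives of $g_l$ on sequences of $\|\cdot\|_j$-norm one. The first derivative is $O(\alpha q^l\theta_j^l)$ by (1). The derivative of order $i$, for $2\le i\le p$, is at most $\alpha\theta_j^{il}\le\alpha(q\theta_j)^l$. Replacing $y$ by $y'$ changes the first derivative by at most $\alpha(q\theta_j)^l\|y-y'\|$.

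By (3), the derivatives of $\mathcal N_y$ of orders $1,\dots,p$ are therefore $O(\alpha)$, and $\mathcal N_y'$ is $O(\alpha)$-Lipschitz in $y$. So is $\mathcal N_y$, since $\mathcal N_y(0)=0$. The contraction principle gives a unique solution in the ball of
$$D=(G^su)_s+\mathcal N_y(D),\tag{5}$$
and $\|D\|_j\le(1+O(\alpha))\|u\|$. This solution obeys $D_{s+1}=GD_s+g_s(D)$, so
$$D_s=P^s(y+D_0)-y_s,\qquad S_jD_n=G^n\Pi_ju .$$
Define $\Psi_j(y,u)=D_0$.

(a) The implicit function theorem gives $\partial_uD=(I-\mathcal N_y'(D))^{-1}(G^s)_s$. This formula and its derivatives give the stated bounds. Iterating (5) converges linearly and costs $O(n)$ rounds per step. Hence $\Psi_j$ takes polylogarithmically many rounds, and finite differences give $\partial_u\Psi_j$.

(b) Let
$$E_s=A(y_s+D_s)-A(y_s)=P^s(A(x))-P^s(A(y)).$$
Then $\|E\|_j\le\|D\|_j$. By (1), $E_n=MD_n+\zeta$ with $\|\zeta\|=O(q^n\theta_j^n)$. Formula (4) becomes
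$$E_s=G^su^*+\mathcal N_{A(y)}(E)_s+G^{s-n}S_j\zeta .$$
The last term has $\|\cdot\|_j$-norm at most $\theta_{j+1}^{-n}\|\zeta\|=O(q^{n/2})=O(\tau)$. Also $\|u^*\|\le7$. By contraction, $E$ is within $O(\tau)$ of the solution of (5) for $(A(y),u^*)$.

(c) For $j\ge1$, let $D$ solve (5). Since $u\in\operatorname{ran}U_j$, (3) gives $\|D\|_{j+1}\le\|u\|+O(\alpha)$, and $S_jD_n=0$. For $j=0$, both statements hold for $D_s=P^s(y+u)-y_s$. Apply (4) at level $j+1$. It shows that $D$ solves (5) at that level with
$$u'=U_{j+1}D_0+G^{-n}\Pi_{j+1}D_n\in\operatorname{ran}U_j .$$
Taking $s=0$ gives $u'=D_0+O(\alpha)=u+O(\alpha)$. Uniqueness proves the identity. The vector $u'$ is cheap because $\|G^{-n}\|=m^{O(1)}$. ∎

The next lemma gains the missing order of accuracy.

**Lemma 4 (Line integrals).** Let $\|y\|\le1$, and let $z$ be a known vector whose error $v=z-A(y)$ satisfies $\|v\|\le c_0m^{1-p}$. Let $u^0\in\operatorname{ran}U_{j-1}$ and $h\in\operatorname{ran}\Pi_j$ satisfy $\|u^0\|,\|u^0+h\|\le\ell\le2$. In $\widetilde O(dm)$ rounds one can find a vector $u^m$ and a number $\Sigma$ with these properties.

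(a) The vector $u^m-u^0-h$ lies in $\operatorname{ran}U_j$ and has norm $O(\alpha)$.

(b) With $x^0=y+\Psi_j(y,u^0)$ and $x^m=y+\Psi_j(y,u^m)$,
$$\Sigma=\phi(x^m)-\phi(x^0)+\langle v,x^m-x^0\rangle+O(\alpha\ell^2\|v\|+m^{-p}).$$

(c) If $u^0=0$ and $\ell\ge1/m$, then $x^m-y=X_jh+O(\alpha\ell^2+\tau)$. Here $X_j$ is a linear map depending on $y,z,j$ but not on $h$, and $\|(X_j-I)\Pi_j\|=O(\alpha)$.

*Proof.* Write $\Psi=\Psi_j$. We first treat its values and derivatives as exact.

*The path.* For $l=0,\dots,m-1$, the $l$-th arc is
$$u(t)=u^l+\frac tm(h+\xi^l),\qquad x(t)=y+\Psi(y,u(t)),\qquad u^{l+1}=u(1),$$
where $\xi^l\in\operatorname{ran}U_j$ is chosen below. Lemma 2 gives a coarse estimate at $x^0$ and extends it to an estimate $\bar z$ along the path. From it, form
$$\hat u(t)=M\Pi_ju(t)+U_j(\bar z(t)-z),\qquad \hat z(t)=z+\Psi(z,\hat u(t)).$$
At the start of the arc, compute $B_l=\partial_u\Psi(z,\hat u(0))\,U_j$ and choose $\xi^l$ so that
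$$B_l^\top\,\partial_u\Psi(y,u^l)\,(h+\xi^l)=0.\tag{6}$$
The operator in (6) takes values in $\operatorname{ran}U_j$ and equals $U_j+O(\alpha)$. So $\xi^l$ exists, is unique, and has norm $O(\alpha\|h\|)$. This proves (a). By induction on $l$, the path consists of arcs with $\|u(t)\|\le(1+O(\alpha))\ell\le3$ and $\|\hat u(t)\|\le8$. All chart evaluations are therefore legitimate.

*The error of $\hat z$.* Let $u^*(t)$ be as in Lemma 3(b), so that $\|u^*\|=O(\ell)$. The difference
$$\omega=\hat u-u^*=U_j(\bar z-A(x)-v)$$
lies in $\operatorname{ran}U_j$ and is $O(m^{1-p})$. Lemma 3(b) gives
$$\hat z-A(x)=v+\big[\Psi(z,\hat u)-\Psi(z,u^*)\big]+\big[\Psi(z,u^*)-\Psi(A(y),u^*)\big]+O(\tau).$$
Since $p\ge2$, both $\hat u(t)$ and $u^*(t)$ are within $O(1/m)$ of $\hat u(0)$. By Lemma 3(a), the first bracket is $B_l\omega+O(m^{-p})$ and the second is $O(\alpha\ell\|v\|)$. Thus
$$\hat z-A(x)=v+B_l\omega+O(\alpha\ell\|v\|+m^{-p}).\tag{7}$$

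*The integral.* Define
$$\Sigma=\sum_{l=0}^{m-1}\int_0^1\big\langle\mathcal I\hat z,(\mathcal Ix)'\big\rangle\,dt .$$
Write $\chi=A\circ x$ on one arc. Since $x-\mathcal Ix$ vanishes at both endpoints, integration by parts gives
$$\int_0^1\langle\chi,x'\rangle-\int_0^1\langle\mathcal I\chi,(\mathcal Ix)'\rangle=\int_0^1\langle\chi-\mathcal I\chi,x'\rangle-\int_0^1\langle(\mathcal I\chi)',x-\mathcal Ix\rangle=O(m^{-p-1}).$$
The first integral is $\phi(x(1))-\phi(x(0))$. It remains to account for the three terms in (7).

- The constant $v$ contributes exactly $\langle v,x(1)-x(0)\rangle$.
- We have $(\mathcal Ix)'=x'(0)+O(m^{-2})$, and (6) says $B_l^\top x'(0)=0$. So $B_l\omega$ contributes $O(m^{1-p}m^{-2})=O(m^{-p-1})$.
- Since $(\mathcal Ix)'=O(\ell/m)$, the remainder contributes $O\big((\alpha\ell^2\|v\|+m^{-p})/m\big)$.

Summing over the $m$ arcs proves (b).

*The chord.* Under the hypotheses of (c), both $u$ and $\hat u$ are $O(\ell)$. Therefore
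$$\partial_u\Psi(y,u)=\partial_u\Psi(y,0)+O(\alpha\ell),\qquad B_l=\partial_u\Psi(z,0)U_j+O(\alpha\ell).$$
Let $Yh$ solve (6) with the matrices replaced by these values at zero. Then $Y$ is linear, $\|Y\|=O(\alpha)$ and $\xi^l=Yh+O(\alpha\ell^2)$. On every arc,
$$m\,x'(t)=X_jh+O(\alpha\ell^2),\qquad X_j=\partial_u\Psi(y,0)(I+Y).$$
Integrating proves (c).

*Precision.* The method chooses the coordinates $u^l$ itself, and they define the arcs exactly. It computes $\Psi$ and $\partial_u\Psi$ to accuracy $\tau$. This perturbs (6), the node values and each arc's integral by $O(\tau)$, which the stated errors absorb. Each arc costs $\widetilde O(d)$ rounds. ∎

**Lemma 5 (Values of the potential).** For $\|x\|\le3/2$, one can compute $\phi(x)-\phi(0)$ to accuracy $O(m^{-p})$ in $\widetilde O(dm)$ rounds.

*Proof.* Use $y=z=0$, so that $\|v\|\le2\tau$. By Lemma 3(c), write $x=\Psi_1(0,u)$.

At stage $j=1,\dots,k$, the current point is $\Psi_j(0,u)$. Apply Lemma 4 with $u^0=u$ and $h=-\Pi_ju$. This gives the change in $\phi$ to accuracy $O(m^{-p})$, and the new coordinate lies in $\operatorname{ran}U_j$. If $j<k$, pass to the next chart by Lemma 3(c). Computing that coordinate to accuracy $\tau$ changes the point, and hence $\phi$, by $O(\tau)$.

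Each stage increases $\|u\|$ by at most $O(\alpha)$, so $\|u\|\le2$ at every stage. Since $U_k=0$, the last stage ends at $0$. Add the $k$ changes and reverse the sign. ∎

**Lemma 6 (Refinement).** Let $y,z,v$ be as in Lemma 4. For a constant $c_1$, one can compute in $\widetilde O(d^2m)$ rounds a vector $z'$ with
$$\|z'-A(y)\|\le\tfrac12\|v\|+c_1d\,m^{-p}.$$

*Proof.* Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $G$, and put $\ell=1/(4\sqrt d)\ge1/m$. For each $i$, apply Lemma 4 with $u^0=0$ and $h=\ell e_i$, in the band containing $e_i$. The endpoint has norm less than $3/2$, so Lemma 5 estimates $\phi(x^m)-\phi(y)$ without using $z$. Subtract this estimate from $\Sigma$ and divide by $\ell$. By Lemma 4(b) and (c), the result is
$$t_i=\langle v,Xe_i\rangle+O(\alpha\ell\|v\|+m^{-p}/\ell),\qquad X=\sum_{j=1}^kX_j\Pi_j .$$
Here $\|X-I\|=O(\alpha)$. Hence
$$\Big\|\sum_it_ie_i-v\Big\|\le\|X^\top v-v\|+\sqrt d\;O(\alpha\ell\|v\|+m^{-p}/\ell)=O(\alpha\|v\|+d\,m^{-p}).$$
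Take $z'=z-\sum_it_ie_i$ and $\alpha$ small enough. ∎

#### A.1.2 Proof of Theorem 1

After normalization, Lemma 2 gives $A(y)$ with error at most $c_0m^{1-p}$. If this bound is at most $2c_1dm^{-p}$, stop. Otherwise Lemma 6 preserves its own hypothesis $\|v\|\le c_0m^{1-p}$, and $O(\log m)$ applications reduce the error to at most $3c_1dm^{-p}$.

Choose $m=\lceil c\sqrt d\,\delta^{-1/p}\rceil$ with $c$ a large constant. Since $p\ge2$, we have $dm^{-p}\le c^{-p}\delta$. Undoing the normalization gives $A_i(y)$ to accuracy $\eta\delta$, and $\nabla f_i(y)=(y-A_i(y))/\eta$. The cost is $\widetilde O(d^2m)=\widetilde O(d^{5/2}\delta^{-1/p})$ rounds, with all clients treated in parallel. ∎

#### A.1.3 Proof of Theorem 2

In Algorithm 1, project onto the ball of radius $Lr/\mu$ about the origin, which contains $w^\star$. The map $w\mapsto w-\eta\nabla f(w)$ is a $b$-contraction fixing $w^\star$. With gradients of accuracy $\delta$, each outer step satisfies
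$$\|w_{\rm new}-w^\star\|\le b\|w-w^\star\|+\eta\delta .$$
After $s$ outer steps the distance is at most $b^sLr/\mu+\delta/\mu$. We also have $f(w)-f(w^\star)\le\frac L2\|w-w^\star\|^2$. It therefore suffices to take $s=O(\log(1/\epsilon))$ and $\delta$ a small constant multiple of $\sqrt\epsilon$. Theorem 1 gives the round count. ∎

### A.2 Proofs for the Lower Bound

Apart from $a$ and $b$, the notation here is independent of Appendix A.1. Constants may also depend on $C$.

**Base instance.** Since $L\ge p\mu$, Bernoulli's inequality gives $b^p>1-p\eta\mu\ge a\ge1/2$. Choose $\rho_1,\rho_2$ with
$$a<\rho_2<\rho_1^p<\rho_1<b,$$
and put $\lambda_i=(1-\rho_i)/\eta\in(\mu,L)$.

Choose a smooth $\varphi:\mathbb R\to\mathbb R$ such that $F(x)=x-\eta\varphi'(x)$ equals $\rho_1x$ for $x\le2r$, has slope in $[\rho_2,\rho_1]$ everywhere, and has slope $\rho_2$ for all large $x$. By changing the slope over a long interval, we can ensure $|\varphi^{(i)}|\le Q/2$ for $3\le i\le p+1$. For $w=(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, define
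$$f_1=\varphi(x)+\tfrac{\lambda_2}2(y^2+\|z\|^2),\qquad f_i=\tfrac{\lambda_1}2(x-r)^2+\tfrac{\lambda_2}2(y^2+\|z\|^2)\quad(i\ge2).$$
The global minimizer is $(x_\star,0,0)$ with $x_\star=(1-1/C)r$.

**Perturbation.** Let $I_0=[\sqrt{\rho_1}\,x_\star,\;x_\star/\sqrt{\rho_1})\subset(0,2r)$. The intervals $I_j=F^j(I_0)$, $j\in\mathbb Z$, partition $(0,\infty)$. The *phase* of $x\in I_j$ is $F^{-j}(x)\in I_0$. It is constant along orbits of $F$.

Put $\ell_j=\max(\rho_1^j,\rho_2^j)$. Let $(\sigma_j)$ be the $K$-periodic sequence with $\sigma_0=1$, $\sigma_1=-1$ and zeros elsewhere in the period. Take a smooth $\chi$ with compact support in the interior of $I_0$, a smooth periodic $\vartheta$, and a number $\gamma>0$. Define
$$R(x,y)=\gamma\,\sigma_j\,\rho_2^j\,\ell_j\;\chi(F^{-j}(x))\;\vartheta(y/\ell_j)\qquad(x\in I_j),$$
and $R=0$ for $x\le0$. The perturbed instance replaces $f_1$ by $f_1+R$.

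#### A.2.1 Important Lemmas

**Lemma 7 (Admissible perturbations).** Let $\Gamma=\max_{i+l\le p+1}\|\chi\|_{C^i}\|\vartheta\|_{C^l}$. There is $c_2>0$, independent of $\chi$ and $\vartheta$, such that the perturbed instance satisfies Assumptions 1–3 whenever $\gamma\Gamma\le c_2$.

*Proof.* On $I_j$, the $i$-th derivative of $F^{-j}$ is $O(\ell_j^{-i})$ for $1\le i\le p+1$. Indeed, for $j\ge0$ this map is multiplication by $\rho_1^{-j}$. For a fixed large $j_0$ and $j\le-j_0$, it is an affine map of slope $\rho_2^{|j|-j_0}$ onto $I_{-j_0}$, followed by $F^{j_0}$. Only finitely many other $j$ remain.

By the chain rule, the derivatives of $R$ of order $i\le p+1$ on $I_j\times\mathbb R$ are $O(\gamma\Gamma\rho_2^j\ell_j^{1-i})$.

- For $j\ge0$, the factor $\rho_2^j\ell_j^{1-i}$ is at most $(\rho_2/\rho_1^p)^j$. It tends to zero as $j\to\infty$, so $R$ is $C^{p+1}$ across $x=0$.
- For $j<0$ and $i\ge2$, the factor equals $\rho_2^{|j|(i-2)}\le1$.

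Thus all derivatives of orders $2,\dots,p+1$ are $O(\gamma\Gamma)$. The base instance satisfies Assumptions 1 and 2 with positive slack, so these persist for small $\gamma\Gamma$. Finally, $\nabla R(0)=0$, so the first client's minimizer remains $0$. ∎

**Lemma 8 (Bumps between queries).** Let $I$ be a fixed bounded interval and $Z$ a set of at most $N$ points, where $N\ge1$. There is a smooth probability density $\psi$, compactly supported in $\operatorname{int}(I)\setminus Z$, with $|\psi^{(i)}|=O(N^i)$ for $0\le i\le p$.

*Proof.* Divide $I$ into $2N$ equal cells. At least $N$ of them have no point of $Z$ in their interior. In each of $N$ such cells, place a rescaled copy of a fixed bump, with mass $1/N$. ∎

#### A.2.2 Proof of Theorem 3

**Deterministic methods.** Run the method on the base instance and record its $T$ queries to client 1. We build a perturbed instance with the same replies.

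Let $Z$ be the set of phases of the queries with $x>0$. Apply Lemma 8 to the parts of $I_0$ to the left and right of $x_\star$, obtaining densities $\psi_-$ and $\psi_+$. Put
$$\chi(x)=\int_{-\infty}^x(\psi_--\psi_+).$$
Then $\chi$ has compact support in the interior of $I_0$, $\chi(x_\star)=1$, and $\chi'=0$ on $Z$. Moreover $\|\chi\|_{C^i}=O(T^{\max(i-1,0)})$ for $i\le p+1$. Set $\gamma=c_3T^{-p}$, with $c_3$ fixed below.

For each query $(x,y_0,z)$ with $x\in I_j$ and phase $\xi$, define
$$y_{s+1}=\rho_2y_s-\eta\gamma\,\sigma_{j+s}\,\rho_2^{j+s}\chi(\xi),\qquad0\le s<K.\tag{8}$$
Let $Z'$ consist of $0$ and all the numbers $y_s/\ell_{j+s}$ with $0\le s<K$, reduced modulo one. It has at most $KT+1$ points. Apply Lemma 8 to $[0,1]$ and $Z'$, extend the resulting density $\psi_0$ periodically, and put
$$\vartheta(t)=\int_0^t(1-\psi_0).$$
Then $\vartheta$ is periodic, $\vartheta'=1$ on $Z'+\mathbb Z$, and $\|\vartheta\|_{C^l}=O(T^{\max(l-1,0)})$. It follows that $\Gamma=O(T^p)$, with a constant that does not depend on $Z$, $Z'$ or $c_3$. For small $c_3$, Lemma 7 shows that the instance is admissible.

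Now run local training on $f_1+R$ from a recorded query. If $x\le0$, the trajectory stays where $\nabla R=0$. If $x\in I_j$, we claim that its first two coordinates after $s$ steps are $(F^s(x),y_s)$. At such a point, $\chi'(\xi)=0$ gives $\partial_xR=0$, and $\vartheta'(y_s/\ell_{j+s})=1$ makes the update of the second coordinate exactly (8). This proves the claim by induction. Consequently
$$y_K=\rho_2^Ky_0-\eta\gamma\,\chi(\xi)\,\rho_2^{j+K-1}\sum_{s=0}^{K-1}\sigma_{j+s}=\rho_2^Ky_0 .$$
The remaining coordinates are unaffected, so the reply equals that of the base instance. By induction on the rounds, the method has the same transcript and output on both instances.

At the base minimizer $(x_\star,0,0)$, the $y$-derivative of the perturbed global loss is $\gamma/C$. By smoothness, the two minimizers are at least $\gamma/(CL)$ apart. The common output is at least half this distance from one of them. By strong convexity, its error on that instance is at least
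$$\frac{\mu\gamma^2}{8C^2L^2}=\Omega(T^{-2p}).\tag{9}$$

**Randomized methods.** Divide each of the three intervals used for $\psi_-,\psi_+,\psi_0$ into $12(KT+1)$ equal cells. Independently, let each density be a single bump of mass one inside a uniformly random cell. Now $\Gamma=O(T^{p+1})$, so $\gamma=c_4T^{-p-1}$ is admissible for a small constant $c_4$. This distribution over finitely many instances does not depend on the method.

Fix the method's random choices and run it on the base instance. Each of $\psi_-$ and $\psi_+$ has a point of $Z$ in its support with probability at most $1/12$. Given these two densities, (8) determines $Z'$, and the support of $\psi_0$ meets it with probability at most $1/12$.

With probability at least $3/4$, none of these events occurs. The preceding argument then applies, and the errors on the base and perturbed instances sum to at least the left side of (9). Take expectations over the bumps and the method's choices. Either the base instance or one of the perturbed instances has expected error $\Omega(\gamma^2)=\Omega(T^{-2p-2})$. ∎
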